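# Rehearse: Propensity-Free Context Selection for Amortized Causal Estimators, and Its Black-Box Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized causal estimators such as CausalPFN are pretrained on simulated tables whose treatments come from a chosen family of propensity models. A small training risk, however, gives no guarantee for other treatment mechanisms. We present Rehearse, a wrapper that chooses which observed rows enter the context by testing a frozen estimator on simulated outcomes. Suppose that the loss is bounded, that outcomes can be simulated at the observed covariates, and that the propensities lie in $[\eta,1-\eta]$ and do not depend on the draw from the outcome prior. Then, for every estimator and every such propensity, the prior-averaged risk on $n$ rows is at most $\delta$ above the estimator's risk on a randomized trial with $2\eta n$ expected participants. This trial size is best possible. For fixed $\eta,\delta,\varepsilon>0$, Rehearse uses $O(n^{1/3+\varepsilon})$ expected rounds of polynomially many parallel simulations. The exponent $1/3$ is optimal: for $\delta\le 0.1$, every black-box procedure with this guarantee and polynomially many calls per round needs $\Omega((n/\log n)^{1/3})$ rounds.

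## 1 Introduction

Pretrained networks can now estimate causal effects from a new table without being refitted. CausalPFN, introduced by Balazadeh et al. [1], does this with a prior-fitted network [2]. Its training tasks are built in two stages. A base table supplies covariates and potential outcomes, and a separately drawn propensity model then assigns the treatments.

The guarantee in [1] is asymptotic. It concerns the exact posterior, and it holds for almost every process drawn from the prior. The authors recommend broad priors, and they list finite-sample theory and robustness to prior misspecification as open. Later work corrects such estimators with influence functions [3, 4] or resamples their context with a fitted propensity score [5].

The two-stage construction raises a more specific question. Under it, the exact posterior of the outcomes does not depend on the propensity prior. A trained network does depend on it, since that prior decides which contexts the network sees. Can a guarantee for the *trained* network be made to hold for *every* propensity, and at what cost?

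We answer this for risk averaged over the outcome prior. We assume a bounded loss, uniform overlap, treatments independent of the outcome draw, and a simulator that runs at the observed covariates. Our contributions are: ***(i)*** We show that deleting suitable rows transfers any estimator's risk from a randomized trial to an observational table, with the best possible trial size and no propensity model. ***(ii)*** We give a polynomial-time rule that selects these rows in $O(n^{1/3+\varepsilon})$ expected rounds of simulation at fixed accuracy. ***(iii)*** We prove that no black-box procedure with polynomially many calls improves the exponent $1/3$. This holds even if the procedure reads the observed outcomes and the estimator is nearly exact under a prescribed propensity prior, however broad.

## 2 Background

**Tables and Outcome Priors.** Fix covariates $\mathbf x_1,\dots,\mathbf x_n$ and any query points. The *outcome prior* $\pi$ is the law of a variable $\psi$. This variable contains the potential outcomes $Y_{i,0},Y_{i,1}$ and the conditional expected potential outcomes (CEPOs) $\mu_0,\mu_1$. We observe $(\mathbf x_i,T_i,Y_{i,T_i})_{i\le n}$.

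**Assumption 1 (Independent Assignment with Overlap).** The treatments $T_i\sim\mathrm{Bernoulli}(e_i)$ are independent of each other and of $\psi\sim\pi$. The unknown numbers $e_i$ lie in $[\eta,1-\eta]$, where $\eta\in(0,1/2)$ is known.

The $e_i$ may be any function of the covariates. The prior of [1] has the required independence once we condition on its covariates and its propensity model.

**Designs and Risk.** A *design* is a vector $z\in\{0,1,*\}^n$, where $*$ marks an omitted row. It keeps $|z|$ rows and yields the context
$$\mathcal D(z;\psi)=\{(\mathbf x_i,z_i,Y_{i,z_i}):z_i\ne *\}.$$
An estimator $A$ is any measurable map from contexts to outputs. For a loss $\ell$ with values in $[0,1]$, define
$$f(z)=\mathbb E_{\psi\sim\pi}\,\ell\big(\psi,A(\mathcal D(z;\psi))\big).$$
Examples of $\ell$ include bounded squared errors for average or conditional effects, and the miscoverage of an interval.

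**Definition 1 (Trial Risk).** Let $\nu$ put masses $\eta,\eta,1-2\eta$ on $0,1,*$. The trial risk is
$$\mathcal R_{\rm rct}=\mathbb E_{Z\sim\nu^{\otimes n}}f(Z).$$

This trial enrols each row with probability $2\eta$ and assigns its treatment by a fair coin.

**Simulation and Selection.** A *simulation at $z$* draws a fresh $\psi'\sim\pi$ and returns $\ell(\psi',A(\mathcal D(z;\psi')))$. A *round* is a batch of calls chosen before any of their answers is seen.

A design is *available* if $z_i\in\{T_i,*\}$ for all $i$. A *selection rule* uses $T$ and simulations to output an available design $Z$. Since $Z$ is independent of $\psi$, running $A$ on the selected rows has risk $\mathbb E f(Z)$.

Write $p_{i,1}=e_i$ and $p_{i,0}=1-e_i$. If these were known, we could keep row $i$ with probability $w^\star_{i,T_i}$, where
$$w^\star_{i,t}=\eta/p_{i,t}\in(0,1].$$
This reproduces the trial exactly and uses no simulations.

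## 3 The Mathematical Framework of Rehearse

Without the propensities we cannot reproduce the trial, but we can match its risk. For laws $q=(q_1,\dots,q_n)$ on $\{0,1,*\}$, let $F(q)=\mathbb E f(Z)$ with independent $Z_i\sim q_i$. Write $\langle t\rangle$ for the point mass at $t$, and set
$$\partial_{i,t}F(q)=F(q;\,q_i\leftarrow\langle t\rangle)-F(q;\,q_i\leftarrow\langle *\rangle).$$
This difference does not depend on $q_i$, and
$$F(q)=F(q;\,q_i\leftarrow\langle *\rangle)+\sum_{t\in\{0,1\}}q_i(t)\,\partial_{i,t}F(q).\tag{1}$$

**Proposition 1 (Risk Transfer).** *Let Assumption 1 hold.*

*(i) Start from $q=(\nu,\dots,\nu)$. For $i=1,\dots,n$, set $Z_i=T_i$ if $\partial_{i,T_i}F(q)<0$ and $Z_i=*$ otherwise, and then set $q_i=\langle Z_i\rangle$. The resulting design satisfies $\mathbb E f(Z)\le\mathcal R_{\rm rct}$.*

*(ii) For some $\pi$, $A$, $\ell$ and $e$, no estimator based on the observed table has risk below $\mathcal R_{\rm rct}$, while $A$ has strictly smaller risk on every trial with a larger enrolment probability.*

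*Proof.* (i) At step $i$, the numbers $g_t=\partial_{i,t}F(q)$ are determined by earlier rows. By (1), the conditional expected change in $F$ is
$$\sum_t\big[p_{i,t}\min(g_t,0)-\eta g_t\big].$$
Each term is nonpositive because $p_{i,t}\ge\eta$. The value of $F$ starts at $\mathcal R_{\rm rct}$ and ends at $f(Z)$.

(ii) Take $e_i=\eta$ and $Y_{i,0}=0$. Let the $Y_{i,1}$ be i.i.d. $\mathrm{Bernoulli}(m)$ given $m\sim\mathrm{Unif}[0,1]$. Let $A$ be the posterior mean of $m$, under squared loss. With $N_1$ treated rows, its risk is $1/(6(N_1+2))$. Both the observed table and the trial have $N_1\sim\mathrm{Bin}(n,\eta)$, and $A$ is the Bayes estimator for both. Larger enrolment strictly lowers this risk. ∎

Estimating each value of $F$ from $N$ simulations adds at most $n/\sqrt N$ to the bound in (i), since a wrong decision costs at most the estimation error. So $O(n^3/\delta^2)$ simulations achieve excess risk $\delta$. However, they take $n$ rounds, because each decision changes the next question. Our main upper bound removes most of this dependence.

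**Theorem 2 (Informal).** *Fix $\eta$ and $\varepsilon\in(0,1)$, and let $n$ be large. Given $\delta,r\in[1/n,1]$ with $r\ge\mathcal R_{\rm rct}$, Rehearse satisfies*
$$\mathbb E f(Z)\le\mathcal R_{\rm rct}+\delta r$$
*for every propensity allowed by Assumption 1. It uses $O(n^{1/3+\varepsilon}\delta^{-1/3})$ rounds in expectation, each with $n^{O(1/\varepsilon)}$ simulations and arithmetic operations.*

The choice $r=1$ is always valid. Appendix A gives the formal statement and proof.

*(Proof sketch)* We maintain default keep-probabilities and correct them using $\partial F$. A single potential bounds both the risk and the total squared size of the corrections. With about $H$ updates of the defaults, this total is $O(n/(H\delta))$. On a random $1/H$ fraction of the rows, $\partial F$ is close to a low-degree polynomial in any correction of squared size somewhat below $H$. One round suffices to learn that polynomial. The number of rounds is therefore roughly $H+n/(H^2\delta)$, and we take $H\approx(n/\delta)^{1/3}$.

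*(Remark 1)* Suppose outcomes lie in $[0,1]$ and are independent across rows given the CEPOs. On the trial, the Horvitz–Thompson estimator of the average treatment effect (ATE), $n^{-1}\sum_i(\mu_1-\mu_0)(\mathbf x_i)$, is unbiased with variance at most $2/(\eta n)$. Clip it to $[-1,1]$, divide the squared loss by four, and take $r=1/(2\eta n)$. Theorem 2 then gives prior-averaged mean squared error at most $2(1+\delta)/(\eta n)$, with no smoothness condition on outcomes or propensities.

*(Remark 2)* Strong ignorability cannot replace the independence in Assumption 1, as a variant of the Robins–Ritov example [6, 7] shows. Take distinct covariates and draw $m$ uniformly from $\{\eta,1-\eta\}$. Let $\mu_0=0$ and let $\mu_1(\mathbf x_i)$ be i.i.d. $\mathrm{Bernoulli}(m)$, with noiseless outcomes. Set $e_i=1-m$ if $\mu_1(\mathbf x_i)=1$, and $e_i=m$ otherwise. The law of the observed table is the same for both values of $m$, although the ATE tends to $m$.

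## 4 Implementing Rehearse

**Defaults and Corrections.** Let $U$ be the set of unprocessed rows. Each $i\in U$ has $q_i=\nu$ and default keep-probabilities $w_{i,0},w_{i,1}\in[0,1]$. Given an estimate $\hat g_{i,t}$ of $g_{i,t}=\partial_{i,t}F(q)$, define
$$w^+_{i,t}=\mathrm{clip}_{[0,1]}\big(w_{i,t}-\kappa\,\hat g_{i,t}\big).\tag{2}$$
To *process* row $i$, we set
$$y_i=w^+_{i,T_i},\qquad q_i=y_i\langle T_i\rangle+(1-y_i)\langle *\rangle,$$
and remove $i$ from $U$. Its *correction* is $\Delta_i=y_i-w_{i,T_i}$. To *refresh*, we replace $w$ by $w^+$ on $U$.

**Parallel Simulation.** The defaults stay fixed within a round. Let $B$ be the set of rows processed so far in that round. The *draft* $\bar q^B$ is the state obtained by giving each $j\in B$ its default $w_{j,T_j}$ in place of $y_j$. Since $F$ is affine in each row,
$$g_{i,t}=\sum_{S\subseteq B}c_S\prod_{j\in S}\Delta_j,\qquad c_S=\Big(\prod_{j\in S}\partial_{j,T_j}\Big)\partial_{i,t}F(\bar q^B).\tag{3}$$
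The coefficients $c_S$ do not depend on the corrections, so they can be estimated in advance. Each is a signed sum of $2^{|S|+1}$ values of $F$. We estimate each value from $N$ independent simulations at designs drawn from the corresponding product law. To form $\hat g_{i,t}$, we insert these estimates into (3), keep the terms with $|S|\le d$, and clip to $[-1,1]$.

**Algorithm 1 (Rehearse).** The parameters are $\kappa,H,\rho,d,N$. Start with $U=[n]$, all $q_i=\nu$, and all $w_{i,t}=1$. While $U\neq\emptyset$, run the following round.

1. Set $u_0=|U|$ and $B=\emptyset$. Draw a fresh uniform ordering of $U$, and let $B_b$ be its first $b$ rows.
2. In parallel, estimate $c_S$ for all $0\le b\le u_0/H$, all $i\in U\setminus B_b$, both $t$, and all $S\subseteq B_b$ with $|S|\le d$.
3. Repeat the following *step* until the round ends.
   - Compute $w^+$ from (2), using the estimates for the current $B$.
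   - With probability $H/(|U|+H)$, refresh and end the round.
   - Otherwise, process the next row and add it to $B$. End the round if $|B|>u_0/H$ or $\sum_{j\in B}\Delta_j^2>\rho^2$.
4. Discard the unused estimates.

Finally, keep each row $i$ independently with probability $y_i$.

## 5 A Matching Lower Bound

The lower bound applies to a larger class than selection rules. A *black-box procedure of width $Q$* sees the whole observed table, including outcomes, and may output any estimate. It accesses $\pi$ and $A$ only through calls, at most $Q$ per round. A call may draw and reveal a fresh $\psi'\sim\pi$, evaluate $A$ on any context, or run a simulation and reveal its $\psi'$ and the output of $A$.

The target will be the conditional average treatment effect $\tau\in\{0,1\}$ at one query point, with estimates in $[0,1]$ and squared loss. The constant estimate $1/2$ has risk $1/4$.

**Theorem 3.** *For each $\eta\in(0,1/2)$ there are $c,C>0$ with the following property. Let $Q\ge n\ge2$ and $n\ge C\ln Q$, and let the covariates and the query point be distinct. Fix any law $\Gamma$ on designs with at least $\eta n$ rows. For every black-box procedure of width $Q$, there is an instance $(\pi,A,e)$ satisfying Assumption 1 such that:*

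*(i) $\mathcal R_{\rm rct}\le1/Q$ and $\mathbb E_{Z\sim\Gamma}f(Z)\le1/Q$;*

*(ii) the procedure either has risk at least $1/5$ or uses at least $c\,(n/\ln Q)^{1/3}$ rounds in expectation.*

*(Proof sketch)* We split the rows into hidden blocks. The estimator answers correctly when the context is balanced in each of several blocks, with tolerances that increase from block to block. The first undiscovered block then masks all later ones, so a round reveals at most one block. An available context of the required size fails the test in that first undiscovered block. Appendix B gives the proof.

*(Remark 1)* Take $\Gamma$ to be the law of the treatment vector under any propensity prior. The hard estimator is then within $1/Q$ of the Bayes risk on that pretraining distribution. Thus low training risk under a broad propensity prior does not reduce the worst-case number of rounds.

*(Remark 2)* For fixed $\eta$, excess risk $0.1$ and polynomial width, Theorems 2 and 3 identify the round exponent as $1/3$. With known propensities, a single evaluation of $A$ suffices. Not knowing the propensity therefore adds nothing to the worst-case number of rows required, but adds polynomially many rounds.

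## 6 Related Work

**Guarantees for Amortized Causal Inference.** Melnychuk et al. [3] study prior-induced confounding bias and apply a one-step posterior correction. Melnychuk, Javurek and Feuerriegel [4] move the correction into pretraining. These works give frequentist results for pathwise differentiable targets under conditions on the nuisance functions. Our guarantee averages over the outcome prior, so it does not imply theirs. In return, it covers arbitrary estimators and bounded losses with no nuisance rates. The closest method is [5], which resamples a frozen model's context using estimated inverse propensity weights. Pruning rows before running an estimator is also a standard use of matching [8].

**Estimation without Smoothness.** Ritov et al. [7] deduce root-$n$ behaviour of Bayes estimators by comparison with other estimators. That reasoning bounds the risk of the exact posterior, but it does not apply to a trained network. Chen, Valiant and Valiant [9] give efficient semilinear estimators of means when the values are arbitrary and the sampling mechanism can be simulated. Our setting exchanges these two roles.

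**Conditional Expectations and Parallel Search.** Proposition 1 is an application of the method of conditional expectations. Similar steering by estimated partial expectations appears in Etesami, Mahloujifar and Mahmoody [10]. The hidden blocks with increasing thresholds are adapted from Karp, Upfal and Wigderson [11].

Drafting along a random ordering comes from parallel sampling, for which [12, 13] prove a $\tilde\Omega(n^{1/3})$ lower bound and a $\tilde O(n^{1/2})$ upper bound. Our analysis also uses the proximal-point inequality [14], the idea of charging local oracle calls to movement [15], and the decay of high-degree terms on random subsets of coordinates [16]. To our knowledge, the transfer guarantee and its round exponent are new.

## 7 Conclusions, Limitations, and Future Work

When treatments are assigned independently of the outcome draw and with uniform overlap, simulation can replace a propensity model. It transfers any estimator's prior-averaged bounded risk from a trial to an observational table, and the black-box round exponent of this transfer is $1/3$.

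Several limitations remain: ***(i)*** The outcome prior is assumed correct, and the guarantee is an average over it. ***(ii)*** Outcomes must be simulable at the given covariates. Priors over functions allow this, including the polynomial and sinusoidal families of [1]. Their main generator draws covariates and outcomes jointly, so it would need a conditional sampler. ***(iii)*** The polynomial in Theorem 2 has a large degree, and we report no experiments. ***(iv)*** Theorem 3 concerns worst-case black boxes. A particular transformer may be much easier to handle.

## Appendix A: The Upper Bound

### A.1 Re-Statement of Theorem 2

For $a\ge4$ and $\delta,r\in[1/n,1]$, let $v=1/\eta+1/(1-2\eta)$ and set
$$H=1+\big\lceil(an/\delta)^{1/3}\big\rceil,\qquad \kappa=\frac{n}{H\delta r},\qquad \rho^2=\frac{H-1}{va},$$
$$d=\Big\lceil\frac{14\ln n}{\ln a}\Big\rceil,\qquad N=(4n)^{2d}n^{14}.$$

**Theorem 2 (Formal).** *Let Assumption 1 hold, with $n\ge8$, $H\le n$ and $r\ge\mathcal R_{\rm rct}$. Then Algorithm 1 satisfies $\mathbb E f(Z)\le\mathcal R_{\rm rct}+\delta r$. Its expected number of rounds is at most*
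$$1+H(1+2\ln n+4v),$$
*and each round uses $n^{O(d)}$ simulations and arithmetic operations.*

Taking $a=n^\varepsilon$ gives the statement in Section 3.

### A.2 Preliminaries for the Proof of Theorem 2

While $|U|=u$, the expected number of refreshes before the next row is processed is $H/u$. Hence
$$\mathbb E[\text{refreshes}]\le H(1+\ln n),\qquad \mathbb E[\text{steps}]\le n+H(1+\ln n)\le n^2.\tag{4}$$
Define
$$\mathsf{Mov}=\sum_{i=1}^n\Delta_i^2,\qquad \mathsf{Err}=\sum_{i=1}^n\big|g_{i,T_i}-\hat g_{i,T_i}\big|,$$
where the $i$-th terms are evaluated at the step that processes row $i$.

**Lemma 4 (Risk and Movement).**
$$\mathbb E f(Z)+\frac{\mathbb E\,\mathsf{Mov}}{2\kappa}\le\mathcal R_{\rm rct}+\frac{n}{2\kappa H}+\mathbb E\,\mathsf{Err}.$$

*Proof.* Consider the potential
$$W=F(q)+\frac1{2\kappa H}\sum_{i\in U}\sum_t p_{i,t}\,(w_{i,t}-w^\star_{i,t})^2.$$
It starts at no more than $\mathcal R_{\rm rct}+n/(2\kappa H)$. Its final value has expectation $\mathbb E f(Z)$.

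At a given step, condition on the earlier actions, the treatments of processed rows, and the estimates used up to and including this step. These estimates involve no treatment of an unprocessed row. Estimates prepared for longer prefixes have not affected the run, and we do not condition on them. So each $T_i$ with $i\in U$ still has its original law. With $u=|U|$, the step processes each $i\in U$ with probability $1/(u+H)$, and it refreshes with probability $H/(u+H)$.

By (1), processing row $i$ changes $F$ in expectation by
$$\sum_t(p_{i,t}w^+_{i,t}-\eta)\,g_{i,t}=\sum_tp_{i,t}\,g_{i,t}\,(w^+_{i,t}-w^\star_{i,t}).$$
It can only decrease the second part of $W$. A refresh leaves $F$ unchanged. Suppressing the indices $(i,t)$, and writing $W'$ for the next value of $W$, we obtain
$$(u+H)\,\mathbb E[W'-W\mid\text{past}]\le\sum_{i\in U,\,t}p\Big[g\,(w^+-w^\star)+\frac{(w^+-w^\star)^2-(w-w^\star)^2}{2\kappa}\Big].$$

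The point $w^+$ is the projection of $w-\kappa\hat g$ onto $[0,1]$, and $w^\star\in[0,1]$. Therefore
$$2\kappa\hat g\,(w^+-w^\star)\le2(w-w^+)(w^+-w^\star)=(w-w^\star)^2-(w^+-w^\star)^2-(w^+-w)^2.$$
Using $|w^+-w^\star|\le1$, we get
$$\mathbb E[W'-W\mid\text{past}]\le\frac1{u+H}\sum_{i\in U,\,t}p\Big[|g-\hat g|-\frac{(w^+-w)^2}{2\kappa}\Big].$$
The right side is the conditional expected increment of $\mathsf{Err}-\mathsf{Mov}/(2\kappa)$. All increments are bounded, and the number of steps is integrable by (4). Optional stopping proves the lemma. ∎

**Lemma 5 (Random Batches).** *Fix $T$ and the state at the start of a round, with unprocessed set $U_0$ of size $u$. Fix $i\in U_0$, $t\in\{0,1\}$ and $b\le u/H$. If $B$ is a uniform $b$-subset of $U_0$, then for every $s\ge1$ the coefficients in (3) satisfy*
$$\mathbb E\Big[\mathbb 1\{i\notin B\}\sum_{S\subseteq B,\,|S|=s}c_S^2\Big]\le\Big(\frac{v}{H-1}\Big)^s.$$

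*Proof.* We may assume $s\le b$. A difference in row $j$ does not depend on the law of row $j$. Thus $c_S$ is unchanged if we replace the draft $\bar q^B$ by $\bar q^{B'}$, where $B'=B\setminus S$.

Fix $B'\not\ni i$, and draw $Z'$ from the product law $\bar q^{B'}$. Let
$$h(z)=f(z;\,z_i\leftarrow t)-f(z;\,z_i\leftarrow *),\qquad \phi_j(z)=\frac{\mathbb 1\{z_j=T_j\}}{\eta}-\frac{\mathbb 1\{z_j=*\}}{1-2\eta}.$$
Every row $j\in U_0\setminus B'$ has law $\nu$. So the variables $\phi_j(Z')$ are independent, with mean zero and variance $v$. For $S\subseteq U_0\setminus(B'\cup\{i\})$,
$$c_S=\mathbb E\Big[h(Z')\prod_{j\in S}\phi_j(Z')\Big].$$
The products over distinct sets $S$ are orthogonal, with squared norm $v^{|S|}$. Since $|h|\le1$, Bessel's inequality gives $\sum_{|S|=s}c_S^2\le v^s$ for this $B'$.

Now reindex the pairs $(B,S)$ by $(B',S)$. There are at most $\binom u{b-s}$ choices of $B'$, so the expectation is at most
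$$v^s\binom u{b-s}\Big/\binom ub\le\Big(\frac{vb}{u-b}\Big)^s\le\Big(\frac v{H-1}\Big)^s.\qquad∎$$

**Lemma 6 (Estimation Error).** $\mathbb E\,\mathsf{Err}\le\delta r/2$.

*Proof.* At the start of every step, $\sum_{j\in B}\Delta_j^2\le\rho^2$ and each $|\Delta_j|\le1$. In particular,
$$\sum_{S\subseteq B,\,|S|=s}\ \prod_{j\in S}\Delta_j^2\le\rho^{2s}.$$
Clipping cannot increase the error, since $|g_{i,t}|\le1$. By (3) and Cauchy–Schwarz, when $B=B_b$ the error $|g_{i,t}-\hat g_{i,t}|$ is at most
$$X_{b,i,t}=\sum_{s>d}\rho^s\Big(\sum_{S\subseteq B_b,\,|S|=s}c_S^2\Big)^{1/2}+\sum_{S\subseteq B_b,\,|S|\le d}|\hat c_S-c_S|.$$
Set $X_{b,i,t}=0$ if $i\in B_b$. This bound does not involve the corrections, and it is defined whether or not the round reaches $B_b$.

Condition on $T$ and on all earlier rounds. By Lemma 5 and Jensen's inequality, the first sum has mean at most
$$\sum_{s>d}a^{-s/2}\le a^{-d/2}\le n^{-7}.$$
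Each value of $F$ is estimated with mean absolute error at most $1/(2\sqrt N)$. So the second sum has mean at most $(n+1)^d2^d/\sqrt N\le n^{-7}$.

There are at most $2n^2$ triples $(b,i,t)$. Each round therefore adds at most $4n^{-5}$ to $\mathsf{Err}$ in conditional expectation. By (4), the expected number of rounds is at most $n^2$. Hence $\mathbb E\,\mathsf{Err}\le4n^{-3}\le n^{-2}/2\le\delta r/2$. ∎

### A.3 Proof of Theorem 2

Since $n/(2\kappa H)=\delta r/2$, Lemmas 4 and 6 give
$$\mathbb E f(Z)+\frac{\mathbb E\,\mathsf{Mov}}{2\kappa}\le\mathcal R_{\rm rct}+\delta r.$$
This proves the risk bound. Since $f\ge0$ and $\mathcal R_{\rm rct}\le r$, it also gives
$$\mathbb E\,\mathsf{Mov}\le4\kappa r=\frac{4n}{H\delta}.$$

A round ends for one of three reasons.

- *A refresh.* By (4), this happens at most $H(1+\ln n)$ times in expectation.
- *The batch is full.* Such a round multiplies $|U|$ by less than $1-1/H$. This happens at most $1+H\ln n$ times.
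- *The corrections exceed their budget.* This happens at most $\mathsf{Mov}/\rho^2$ times. Because $(H-1)^3\ge an/\delta$, the expected count is at most
$$\frac{4van}{\delta H(H-1)}\le4vH.$$

Adding these gives the stated bound. Finally, a round uses at most $2n^2(n+1)^d2^{d+1}N=n^{O(d)}$ simulations, and its other work is also $n^{O(d)}$. ∎

## Appendix B: The Lower Bound

### B.1 A Random Instance

Let $\gamma=1-2\eta$ and $L=\ln Q$, and set
$$k=\Big\lfloor\Big(\frac{\gamma^2\eta^2n}{400L}\Big)^{1/3}\Big\rfloor,\qquad K=\lfloor\eta k/4\rfloor,\qquad\Lambda=10\sqrt{nL/k}.$$
For large enough $C$, we have $K\ge1$, and $K$ is at least a constant multiple of $(n/L)^{1/3}$. The choice of $k$ gives
$$k\Lambda\le\frac{\gamma\eta n}{2k}.\tag{5}$$

**Propensities and the Test.** Independently for each row, draw a uniform block label $c_i\in[k]$ and an independent uniform sign $s_i$. Set $e_i=(1+\gamma s_i)/2\in\{\eta,1-\eta\}$. Let $\sigma(1)=1$, $\sigma(0)=-1$ and $\sigma(*)=0$, and define
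$$S_l(z)=\sum_{i:\,c_i=l}s_i\,\sigma(z_i).$$
A design *passes* if $|z|\ge\eta n$ and $S_l(z)\le l\Lambda$ for all $l\le K$.

**Outcomes and the Estimator.** Independently draw $Q^3$ tables. Each has $2n$ independent $\mathrm{Unif}[0,1]$ entries, which serve as CEPOs and as noiseless outcomes. Each also has an independent fair bit $\tau$, its effect at the query point. Almost surely all entries are distinct. Let $\pi$ be uniform on these tables.

If the design of a context passes and its outcomes agree with one of the tables, $A$ returns that table's bit. On every other input, $A$ returns $1/2$. Thus
$$f(z)=\tfrac14\,\mathbb 1\{z\text{ fails}\}.$$

### B.2 Preliminaries for the Proof of Theorem 3

Let $S$ be a sum of independent variables in $[-1,1]$ with total variance at most $2n/k$. By (5), $\Lambda\le n/k$. Bernstein's inequality then gives
$$\Pr\big(|S-\mathbb ES|>\Lambda/2\big)\le2\exp\Big(-\frac{\Lambda^2/4}{4n/k+2\Lambda/3}\Big)\le2Q^{-5}.\tag{6}$$

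**Lemma 7.** *The random instance satisfies part (i) of Theorem 3 with probability at least $1-2Q^{-3}$.*

*Proof.* For a fixed design $z$, each $S_l(z)$ has mean zero and variance at most $n/k$. By (6), $z$ violates some block constraint with probability at most $2KQ^{-5}\le2Q^{-4}$.

Under the trial, Hoeffding's inequality gives $\Pr(|Z|<\eta n)\le e^{-2\eta^2n}\le Q^{-4}$ for large $C$. So each of the two risks in (i) has mean at most $Q^{-4}$ over the instance. Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 3

All probabilities now include the randomness of the instance. Table indices are never revealed, so by symmetry we may take the true table to be the first one. Write $\tau^\star$ for its bit.

**An Idealized Run.** We run the procedure for at most $K$ rounds with three changes:

- The simulator draws only from the other tables.
- The estimator recognizes only the other tables.
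- In round $j$, the test checks the size condition and only the blocks $l\le j$.

Let $\mathcal G_j$ be generated by the observed table, the other tables, the random choices of the procedure and simulator, and the members and signs of blocks $1,\dots,j-1$. By induction, the calls in round $j$ of the idealized run are $\mathcal G_j$-measurable. The entire idealized run is independent of $\tau^\star$ and of the unobserved outcomes of the true table.

**Undiscovered Blocks Look Alike.** Let $V_j=\{i:c_i\ge j\}$. Given $\mathcal G_j$, the pairs $(c_i,s_i)$ for $i\in V_j$ are independent. Each $c_i$ is uniform on $\{j,\dots,k\}$ and independent of $s_i$. By Bayes' rule, $s_i$ has conditional mean $\gamma\sigma(T_i)$.

Hence, for a design $z$ queried in round $j$, all the sums $S_l(z)$ with $l\ge j$ have the same conditional mean,
$$m_j(z)=\frac{\gamma}{k-j+1}\sum_{i\in V_j}\sigma(T_i)\,\sigma(z_i).$$
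Their conditional variances are at most $n/(k-j+1)\le2n/k$.

Let $\mathcal E$ be the event that $|V_K|\ge(1-\eta/2)n$ and that
$$|S_l(z)-m_j(z)|\le\Lambda/2$$
for all $j\le l\le K$ and every design $z$ queried in round $j$. The number of rows outside $V_K$ has mean at most $\eta n/4$. By Hoeffding's inequality, (6) and a union bound,
$$\Pr(\mathcal E^c)\le e^{-\eta^2n/8}+2K^2Q^{-4}\le e^{-\eta^2n/8}+2Q^{-2}.$$

**The Two Runs Agree.** We check that each of the three changes is unlikely to affect an answer.

First, the real simulator draws the true table within $K$ rounds with probability at most $KQ/Q^3\le1/Q$. We couple the two simulators so that they agree otherwise.

Second, suppose $\mathcal E$ holds and a design $z$ passes the shortened test in round $j$. For $j<l\le K$,
$$S_l(z)\le S_j(z)+\Lambda\le(j+1)\Lambda\le l\Lambda.$$
So $z$ passes the full test, and the two tests agree on all queried designs.

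Third, suppose a context queried in round $j$ agrees with the true table. Almost surely its design $z$ is available, because the unobserved outcomes are continuous and independent of the idealized run. If $|z|<\eta n$, then $z$ fails. Otherwise, on $\mathcal E$, it keeps at least $\eta n/2$ rows of $V_j$, and each has $\sigma(T_i)\sigma(z_i)=1$. By (5),
$$S_j(z)\ge\frac{\gamma\eta n}{2k}-\frac\Lambda2\ge\Big(k-\frac12\Big)\Lambda>j\Lambda.$$
So $z$ fails in this case too. The real estimator answers $1/2$, as the idealized one does.

By induction over the rounds, the two runs coincide through round $K$ except with probability at most
$$\beta=e^{-\eta^2n/8}+2Q^{-2}+Q^{-1}.$$

**Choosing the Instance.** Let $X\in[0,1]$ be the procedure's loss if it stops within $K$ rounds, and let $X=1/4$ otherwise. In the idealized run, $\tau^\star$ is an independent fair bit, so $\mathbb EX\ge1/4$. In the real run, $\mathbb EX\ge1/4-\beta$.

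For large $C$ we have $\beta+2Q^{-3}<0.01$. By Lemma 7, some instance therefore satisfies (i) and has $\mathbb E[X\mid\text{instance}]\ge0.24$. On this instance,
$$0.24\le\text{risk}+\tfrac14\Pr(\text{more than }K\text{ rounds}).$$
Either the risk is at least $1/5$, or the procedure exceeds $K$ rounds with probability at least $0.16$. In the second case its expected number of rounds is at least $0.16K\ge c\,(n/\ln Q)^{1/3}$. This proves (ii). ∎
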